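# Positive Edge in Finite Words: Asymptotically Tight Bounds for Identifying Compatible Binary Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

The positive edge rule summarizes a degenerate simplex basis by one machine word per row. From this summary alone, it decides whether a column is *compatible*, that is, spanned by the $p$ positive basic columns. We ask how many bits such a summary needs, whatever the way it is computed and read.

Consider binary columns with $m$ rows and at most $s$ ones. Shared random numbers are free. A compatible column must be accepted with probability at least $1/2$, and an incompatible one with probability at most $\varepsilon$. For $s$ sufficiently large, $s\le p<m$ and $2^{-s^{1/8}}\le\varepsilon\le1/4$, we prove that the minimum number of bits is
$$p\left(\tfrac12\log_2 s+\log_2\tfrac1\varepsilon\right)\pm O(p).$$
Thus no fixed word length gives an error bound that is independent of the density of the columns.

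For integer columns of squared norm at most $s$, we give a variant of the rule in $t$-bit wrap-around arithmetic with $\varepsilon\le6\sqrt s\,2^{-t}$, whatever the conditioning of the basis. The original floating-point rule, by contrast, errs with probability above $0.32$ on a three-row example. Our bounds also show that one-way randomized testing of subspace membership on $\{0,1\}^m$ costs $\frac m2\log_2m\pm O(m)$ bits.

**Key Words:** linear programming, degeneracy, positive edge, fingerprinting, communication complexity.

## 1 Introduction

Consider a linear program
$$\text{minimize } c^\top x\quad\text{subject to: } Ax=b,\ x\ge0,$$
with $m$ independent constraints, and a feasible basis in which only $p<m$ variables are positive. A column spanned by the $p$ positive basic columns is called compatible. It is never blocked by a degenerate row in the ratio-test. The reduced problem of Pan (1998) and the Improved Primal Simplex of Elhallaoui et al. (2011) both rely on such columns.

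Raymond, Soumis, Metrane, and Desrosiers (2010) recognize them at the cost of a reduced cost computation. Their *positive edge* rule forms a random combination $w$ of the degenerate rows of the inverse basis and accepts a column $a$ if $w^\top a=0$. As $w$ is computed without reading the non-basic columns, the rule also applies to columns that have yet to be generated. They state an error probability of at most $2^{-30}$ with 32-bit words and $2^{-62}$ with 64-bit words, with no dependence on the size or density of the problem. The rule was later built into a simplex code by Towhidi, Desrosiers, and Soumis (2014).

This raises a question that does not depend on any number format: *how reliable can a summary of a given length be?* Standard arguments leave a gap. Storing $p$ unrelated keys with false positive rate $\varepsilon$ takes about $\log_2(1/\varepsilon)$ bits per key (Carter et al., 1978), but here a whole span must be accepted. The method of Freivalds (1979), run modulo a random prime, does so with $O(\log(m/\varepsilon))$ bits per row on binary data. For constant $\varepsilon$ and dense columns, this places the answer between $\Omega(m)$ and $O(m\log m)$.

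The closest lower bounds come from communication complexity. To test whether $k$ numbers sum to zero, Viola (2015) gives an $O(k\log k)$ protocol and a matching lower bound modulo a suitable prime. Woodruff and Yang (2019) treat sums of integers in the simultaneous model. In both works each summand is held by a different player, whereas our summary may depend jointly on all the data. Göös et al. (2026) prove that testing whether two vectors of $k$ integers of $n$ bits are orthogonal costs $\Omega(k\log n)$ bits when $k$ is at most a small power of $n$. Written in binary, their instances occupy about $kn$ rows, so this bound is not superlinear in the number of rows. We do use their strategy of splitting frequencies into major and minor arcs and shifting the target by a highly divisible number.

In this paper, we determine the length of the best summary for binary columns with at most $s$ ones. For large $s$, $s\le p<m$ and $2^{-s^{1/8}}\le\varepsilon\le1/4$, it is $\log_2(\sqrt s/\varepsilon)$ bits per positive basic variable, up to an additive constant. The main contribution is the lower bound, which holds for arbitrary, possibly non-linear, tests. It is an asymptotic statement, and we make no attempt to reduce its constants.

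The paper is organized as follows. Section 2 defines compatibility tests and examines the floating-point rule. Section 3 presents the wrap-around criterion and the upper bounds. Section 4 proves the lower bound, and Section 5 draws two consequences. Section 6 concludes.

**Notation.** Unit vectors are denoted $e_i$, and $|y|$ is the number of ones of a binary vector $y$. Let $\mathbb T=\mathbb R/\mathbb Z$, let $\|\xi\|$ be the distance from $\xi$ to the nearest integer, and let $\chi(\xi)=\exp(2\pi i\xi)$. For a function $f$ on $\mathbb Z$, put $\hat f(\xi)=\sum_kf(k)\chi(-k\xi)$. For a subset $X$ of an abelian group, $jX$ is the set of sums of $j$ elements of $X$, repetitions allowed.

## 2 The Compatibility Problem

### 2.1 Compatibility Tests

Let $A_B$ be a feasible basis and $Q=A_B^{-1}$. Let $Z$ index the $m-p$ zero components of $Qb$, and let $Q^Z$ be the corresponding rows of $Q$. Denote by $L$ the span of the $p$ positive basic columns.

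**Definition 1** *A column $a$ is* compatible *if $Q^Za=0$, or equivalently if $a\in L$.*

**Definition 2** *A* compatibility test *of length $\ell$ has three parts:*

- *a random seed, independent of the data;*
- *an encoder, which maps the seed and $(A_B,b)$ to a string of $\ell$ bits;*
- *a decoder, which accepts or rejects a column $a$ given only the seed, the string and $a$.*

*It has parameters $(m,p,s,\varepsilon)$ if the following holds whenever there are $p$ positive basic variables, and $a$ and the columns of $A_B$ are vectors of $\{0,1\}^m$ with at most $s$ ones. If $a$ is compatible, it is accepted with probability at least $1/2$. Otherwise, it is accepted with probability at most $\varepsilon$. The minimum length of such a test is denoted $S(m,p,s,\varepsilon)$.*

There is no limit on the size of the seed or on computing time. The positive edge with $t$-bit words has this form: the string is $w$, and $\ell=tm$. The weak requirement on compatible columns only strengthens our lower bound.

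### 2.2 Rounding Errors in the Positive Edge

Raymond et al. (2010) draw a floating-point vector $v$ with independent components. In single precision, the exponent fields are uniform on $\{64,\dots,191\}$. Their error analysis concerns $v^\top(Q^Za)$, but the rule evaluates $(v^\top Q^Z)a$. The two expressions behave differently after rounding. Take
$$A_B=\begin{bmatrix}1&1&0\\0&1&0\\0&0&1\end{bmatrix},\qquad b=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad a=\begin{bmatrix}1\\1\\1\end{bmatrix}.$$
Then $Z=\{1,2\}$ and $Qa=(0,1,1)^\top$, so $a$ is incompatible and gives a degenerate pivot. Here $w^\top=(v_1,\,v_2-v_1,\,0)$.

If the exponent of $v_1$ exceeds that of $v_2$ by at least 26, then $v_2-v_1$ rounds to $-v_1$ under rounding to nearest, and $a$ is accepted. This event has probability $\frac{102\cdot103}{2\cdot128^2}>0.32$. In double precision, they use 1024 exponents and a difference of 55 suffices, which gives $\frac{969\cdot970}{2\cdot1024^2}>0.44$.

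This example depends on their distribution of $v$. The lower bound of Section 4 applies to every distribution and every arithmetic.

## 3 The Wrap-Around Criterion

### 3.1 A Scalar Product Modulo $2^t$

Assume that $a$ and the columns of $A_B$ are integer vectors of squared Euclidean norm at most $s$. Fix a word length $t\ge1$ and a tolerance $T\ge0$. Put $n_0=m\lceil\log_22s\rceil$, and let $\mathcal Q$ be a set of at least $2^{t+2}n_0$ primes, all larger than $2^{t+1}$. The criterion combines a modular fingerprint with the almost-linear hashing obtained by keeping leading digits (Dietzfelbinger, 1996; Viola, 2015).

**Algorithm 3.1 Wrap-Around Criterion**

*Step 1.* Draw $q$ uniformly from $\mathcal Q$ until $A_B$ is invertible modulo $q$.

*Step 2.* Draw $v$ uniformly from $\{0,\dots,q-1\}^Z$ and compute $w^\top=v^\top Q^Z \bmod q$.

*Step 3.* Store $W_i=\lfloor 2^tw_i/q+\zeta_i\rfloor\bmod 2^t$, where the $\zeta_i$ are independent and uniform on $[0,1)$.

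*Step 4.* Accept $a$ if $W^\top a$ is within $T$ of a multiple of $2^t$.

**Proposition 1** *Algorithm 3.1 rejects a compatible column with probability at most $2\exp(-2T^2/s)$, and never rejects it if $T\ge\|a\|_1$. It accepts an incompatible column with probability at most $(2T+3\sqrt s+1)2^{-t}$.*

**Proof.** Let $r_i=\lfloor2^tw_i/q+\zeta_i\rfloor-2^tw_i/q$ and $R=\sum_ia_ir_i$, so that
$$W^\top a\equiv2^t\,w^\top a/q+R\pmod{2^t}.$$
Given $q$ and $w$, the $r_i$ are independent and centered, and each lies in an interval of length 1. Hence $|R|\le\|a\|_1$, and Hoeffding's inequality gives $\Pr[|R|\ge z]\le2\exp(-2z^2/s)$. If $a$ is compatible, then $q$ divides $w^\top a$, and the first claim follows.

Let $a$ be incompatible, and fix a non-zero entry of the integer vector $\det(A_B)Q^Za$. By Cramer's rule and Hadamard's inequality, this entry and $\det A_B$ are at most $s^{m/2}$ in absolute value. Each therefore has at most $n_0$ prime divisors. So $q$ divides the entry with probability at most $n_0/(|\mathcal Q|-n_0)\le2^{-t-1}$.

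For any other $q$, the residue of $w^\top a$ is uniform. Let $z\in(-2^{t-1},2^{t-1}]$ be congruent to $2^tw^\top a/q$ modulo $2^t$. Acceptance requires $|R|\ge|z|-T$, so its probability given $w$ is at most
$$h(z)=\min\{1,\ 2\exp(-2\max(|z|-T,0)^2/s)\}.$$
The function $h$ is non-increasing in $|z|$, and $z$ is uniform on $q$ points of the grid $(2^t/q)\mathbb Z$. The mean of $h(z)$ is thus at most
$$\frac1q+2^{-t}\int h\ \le\ 2^{-t-1}+2^{-t}\big(2T+\sqrt{2\pi s}\big).$$
Adding the two contributions proves the second claim. □

With $T=\sqrt s$, this is a compatibility test of length $tm$ with $\varepsilon=6\sqrt s\,2^{-t}$. Larger tolerances cost little:

- For $t=64$, $s=10^4$ and $T=500$, the two error probabilities are below $2^{-70}$ and $2^{-53}$.
- For $t=32$, binary columns with at most 100 ones and $T=100$, no compatible column is missed and $\varepsilon<2^{-24}$.

### 3.2 Computational Complexity of the Criterion

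Step 4 takes one multiplication and one addition of unsigned $t$-bit words per non-zero of $a$, with overflows ignored. Step 2 solves one linear system modulo $q$. By the prime number theorem, $q$ can be taken with $O(t+\log n_0)$ bits. The system requires a modular factorization of $A_B$, which a floating-point code does not already have.

### 3.3 A Shorter Summary

If computing time is ignored, only the positive variables have to be paid for. We use rejection sampling from shared randomness, as in Harsha et al. (2010).

**Proposition 2** *For $1\le p<m$, $s\ge1$ and $0<\varepsilon<1$, we have $S(m,p,s,\varepsilon)\le p\log_2(\sqrt s/\varepsilon)+3$.*

**Proof.** Let $\mathcal W$ be the group of all $w\in\mathbb T^m$ that annihilate $L\cap\mathbb Z^m$. A basis of the lattice $L\cap\mathbb Z^m$ extends to a basis of $\mathbb Z^m$. In the dual coordinates, $\mathcal W$ is defined by the vanishing of the first $p$ coordinates. Hence, for an integer vector $a\notin L$, the value $w^\top a$ is uniform on $\mathbb T$ when $w$ is uniform on $\mathcal W$.

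Choose $p$ rows on which the lattice basis is non-singular, and identify $\mathbb T^p$ with the vectors supported on these rows. The homomorphism $(w,r)\mapsto w+r$ from $\mathcal W\times\mathbb T^p$ to $\mathbb T^m$ is onto and has a finite kernel. A random preimage of a uniform point is therefore uniform.

The seed contains independent uniform points $z^1,z^2,\ldots$ of $\mathbb T^m$. The encoder draws a random preimage $(w^k,r^k)$ of each. It looks for the first $k$ such that all components of $r^k$ lie in $[-\varrho,\varrho]$, where $\varrho=\varepsilon/(2\sqrt s)$. Each trial succeeds with probability $\pi_0=(\varepsilon/\sqrt s)^p$. The encoder writes $k$ if $k\le\lceil2/\pi_0\rceil$, and a failure symbol otherwise. There are at most $4/\pi_0$ possible strings, which gives the stated length. Failure has probability at most $e^{-2}$.

The decoder accepts $a$ if there is no failure and $\|(z^k)^\top a\|\le\varepsilon/2$. Given success, $w^k$ is uniform on $\mathcal W$ and independent of $r^k$, which is uniform on $[-\varrho,\varrho]^p$. An incompatible column is thus accepted with probability at most $\varepsilon$.

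For a compatible column, $(z^k)^\top a\equiv(r^k)^\top a$, which is centered with variance at most $s\varrho^2/3=\varepsilon^2/12$. By Chebyshev's inequality, it is rejected with probability at most $1/3+e^{-2}<1/2$. □

## 4 Limits on the Reliability of Any Criterion

We shall construct bases that hide integer weights $u_1,\dots,u_d$. Testing a column then amounts to checking whether a given subset of the weights has a given sum.

We analyze the distribution of this sum, given the summary, in Fourier space. Section 4.2 shows that a short summary leaves little mass at frequencies far from rationals with small denominator. The remaining frequencies correspond to checks modulo small integers, and Section 4.3 constructs shifts of the sum that defeat these checks.

### 4.1 Parameters

Throughout this section,
$$s_0\le s\le p<m,\qquad2^{-s^{1/8}}\le\varepsilon\le1/4,\tag{1}$$
where $s_0$ is a sufficiently large absolute constant. Define
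$$D=\lfloor10^{-5}\sqrt s/\varepsilon\rfloor,\quad K=\lceil\sqrt s\rceil,\quad\Lambda=D^{K(1+\lceil\log_2D\rceil)},\quad H=\Lambda^3,\quad N=\Lambda^6,$$
$$\beta=\lceil\log_2(Ns)\rceil+1,\qquad d=p+1-3\beta,\qquad\theta=\frac s{4d}.$$
By (1), $D$ is large, $\ln D\le s^{1/8}$, and both $\ln N$ and $\beta$ are $O(s^{3/4})$. Consequently,
$$\beta\le\frac s6,\quad\frac s2\le d\le p,\quad\theta\le\frac12,\quad4(1+\ln D)\le K,\quad36\ln D\,\ln(Ns)\le s.\tag{2}$$
The *major arcs* are
$$\mathfrak M=\{\xi\in\mathbb T:\ \|q\xi\|\le D/N\text{ for some integer }1\le q\le D\}.$$
Their measure is at most $2D^2/N<1$. Their complement forms the *minor arcs*.

### 4.2 The Minor Arcs

The first lemma is a weak form of a theorem of Lev (1996). We include a short proof.

**Lemma 1** *Let $X\subset[-l,l]$ be a symmetric set of $n$ integers that contains $0$ and $l\ge1$ and has greatest common divisor 1. For each integer $j\ge1$, either $|(2j)X|\ge j^2n/9$, or $(2j+1)X$ contains every integer of $[-l,l]$.*

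**Proof.** The image $\bar X$ of $X$ in $\mathbb Z/l\mathbb Z$ is symmetric, contains 0, generates the group, and has at least $n/3$ elements.

Suppose that $j\bar X$ is the whole group. Then every integer of $[-l,l]$ equals $k+il$ with $k\in jX$ and $|i|\le j+1$. Since $0,\pm l\in X$, the second alternative holds.

Otherwise, the Cayley graph of $\bar X$ contains a path $g_0=0,g_1,\dots,g_j$ with $g_i$ at distance $i$ from 0. The sets $g_{3i}+\bar X$ with $0\le3i\le j-1$ are disjoint subsets of $j\bar X$, so $|j\bar X|\ge jn/9$. Choose one element of $jX$ in each class of $j\bar X$, and add to it $0,l,\dots,jl$. This gives at least $j^2n/9$ distinct elements of $(2j)X$. □

The next lemma combines sumsets with Parseval's identity, in the manner of Halász (1977). For a measurable $\varphi:\mathbb T\to[0,1]$ with $F=\int\varphi>0$, put
$$\rho_\varphi(k)=\Big(\frac1F\int\varphi(\xi)\,|1-\chi(k\xi)|^2\,d\xi\Big)^{1/2},\qquad k\in\mathbb Z.$$
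This function is even, and it is subadditive by Minkowski's inequality.

**Lemma 2** *If $\varphi$ vanishes on $\mathfrak M$ and $0<\rho\le1/6$, then at most $\max\{3N/D,\ 576\rho^2/F\}$ integers $k\in[-N,N]$ satisfy $\rho_\varphi(k)\le\rho$.*

**Proof.** If $\rho_\varphi(k)\le1$, the $k$-th Fourier coefficient of $\varphi$ has modulus at least $F/2$. As $\int\varphi^2\le F$, Parseval's identity shows that at most $4/F$ integers satisfy $\rho_\varphi(k)\le1$.

Let $X$ be the set in the statement, and assume that $n=|X|>3N/D$. Let $q$ be its greatest common divisor and $ql$ its largest element. From $n\le2l+1$ and $ql\le N$, we get $q\le2N/(n-1)\le D$.

Put $j=\lfloor(1/\rho-1)/2\rfloor$, so that $j\ge1/(4\rho)$ and $(2j+1)\rho\le1$. By subadditivity, $\rho_\varphi\le1$ on $(2j+1)X$, which contains $(2j)X$. Apply Lemma 1 to $X/q$. The first alternative gives $j^2n/9\le4/F$, hence $n\le576\rho^2/F$.

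The second alternative gives $\rho_\varphi(qk)\le1$ for all $|k|\le l$. However, for $\xi\notin\mathfrak M$ we have $(2l+1)\|q\xi\|>3$. The usual bound on the Dirichlet kernel then yields
$$\frac1{2l+1}\sum_{|k|\le l}|1-\chi(kq\xi)|^2\ \ge\ 2-\frac1{(2l+1)\|q\xi\|}\ >\ \frac53 .$$
Integrating against $\varphi/F$ gives a contradiction. □

For $\delta\in\mathbb Z^d$, define
$$\Phi(\delta)=\int_{\mathbb T\setminus\mathfrak M}\ \prod_{i=1}^d\Big(1-\frac\theta4|1-\chi(\delta_i\xi)|^2\Big)\,d\xi\ \le 1.$$
We show that $\Phi$ is small for nearly all $\delta$. Tikhomirov (2020) also exposes random weights one at a time to obtain superexponentially small probabilities.

**Lemma 3** *Let $\delta_1,\dots,\delta_d$ be independent, each uniform on a set of $N$ integers in $[-N,N]$. With $c_1=580e^{32}$,*
$$\Pr\Big[\Phi(\delta)\ge\frac D{Ns}\Big]\le\Big(\frac{c_1}D\Big)^d.$$

**Proof.** Let $\varphi_i$ be the indicator of the minor arcs multiplied by the first $i$ factors of the product. Each factor lies in $[1/2,1]$, so $F_i=\int\varphi_i$ is positive. Put
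$$\rho_i=\rho_{\varphi_{i-1}}(\delta_i),\qquad Y_i=\frac D{NF_i},\qquad\lambda=36\ln D,\qquad V_i=\rho_i^2\,(Y_{i-1}+\lambda).$$
We have $F_i=F_{i-1}(1-\theta\rho_i^2/4)$. Hence $Y_i-Y_{i-1}\ge\theta\rho_i^2Y_{i-1}/4$ and $\ln(Y_i/Y_{i-1})\ge\theta\rho_i^2/4$. Summing over $i$,
$$\sum_{i=1}^dV_i\le\frac4\theta\Big(Y_d+\lambda\ln\frac{Y_d}{Y_0}\Big).$$
If $\Phi(\delta)=F_d\ge D/(Ns)$, then $Y_d\le s$. Also $Y_0\ge1/N$. By (2), the event in the statement therefore implies $\sum_iV_i\le8s/\theta=32d$.

Now condition on $\delta_1,\dots,\delta_{i-1}$. For $0<z\le\ln D$, apply Lemma 2 with $\rho^2=z/(Y_{i-1}+\lambda)\le1/36$. It gives
$$\Pr[V_i\le z]\le\frac{\max\{3,\ 576\rho^2Y_{i-1}\}}D\le\frac{3+576z}D.$$
The conditional expectation of $e^{-V_i}$ is thus
$$\int_0^\infty e^{-z}\Pr[V_i\le z]\,dz\le\frac{579}D+e^{-\ln D}=\frac{580}D.$$
It follows that $\mathrm E\exp(-\sum_iV_i)\le(580/D)^d$. Markov's inequality completes the proof. □

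### 4.3 The Major Arcs

A shift divisible by all integers up to $D$ would defeat every check modulo such an integer. For small $\varepsilon$, however, it is too long to be written in a column with $s$ ones. We use instead a signed combination of shorter shifts.

**Lemma 4** *There is a finitely supported $\kappa:\mathbb Z\to\mathbb R$ such that*

1. *$\kappa(0)=0$ and $\varepsilon\|\kappa\|_1\le0.3$;*
2. *$|\hat\kappa|\le2$ on $\mathbb T$;*
3. *$|1-\hat\kappa|\le1/(Ds)$ on $\mathfrak M$.*

**Proof.** *The moduli.* For $j\ge0$, call the primes in $(jK,(j+1)K]$ the $j$-th block. Let $\Lambda_j$ be the product of $r^{\lfloor\log_rD\rfloor}$ over the primes $r$ of this block. The $\Lambda_j$ are pairwise coprime and at most $D^K$.

Let $\mathcal D$ be the family of sets $I$ of positive integers with $\prod_{j\in I}(jK)\le D$. It is finite, contains $\emptyset$, and is closed under taking subsets. For $I\in\mathcal D$, put $\Lambda_I=\Lambda_0\prod_{j\in I}\Lambda_j$. Since $|I|\le\log_2D$, we have $\Lambda_I\le\Lambda$.

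For a positive integer $q$, let $I(q)$ be the set of $j\ge1$ whose block contains a prime factor of $q$. If $q\le D$, then $I(q)\in\mathcal D$ and $q$ divides $\Lambda_{I(q)}$. Thus
$$\mathcal R=\bigcup_{I\in\mathcal D}\Lambda_I^{-1}\mathbb Z$$
contains every rational with denominator at most $D$. Distinct points of $\mathcal R$ are at least $\Lambda^{-2}$ apart.

*The coefficients.* For $I\in\mathcal D$, define
$$c_I=\sum_{I'\in\mathcal D,\ I'\supseteq I}(-1)^{|I'\setminus I|}.$$
Exchanging the order of summation shows that $\sum_{I\supseteq I_0}c_I=1$ for every $I_0\in\mathcal D$. If $r\in\mathcal R$ has reduced denominator $q$, then $I(q)\in\mathcal D$, and $r\in\Lambda_I^{-1}\mathbb Z$ exactly when $I\supseteq I(q)$. Therefore
$$\sum_{I\in\mathcal D}c_I\,\mathbf 1[r\in\Lambda_I^{-1}\mathbb Z]=1\qquad\text{for all }r\in\mathcal R.\tag{3}$$

For $k\ge1$, the number of $k$-tuples of positive integers with product at most $D/K^k$ is at most $(D/K^k)(1+\ln D)^{k-1}$. To see this, fix the first $k-1$ entries, count the choices for the last, and bound the harmonic sums. By (2),
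$$\sum_I|c_I|\le\sum_{I'\in\mathcal D}2^{|I'|}\le1+\frac{2D}K\sum_{k\ge1}\Big(\frac{2(1+\ln D)}K\Big)^{k-1}\le1+\frac{4D}K .$$

*The function.* Let $g(z)=\max\{0,1-|z-1|\}$ for real $z$. Its Fourier transform on $\mathbb R$ is $\hat g(z)=\chi(-z)(\sin\pi z/\pi z)^2$. It satisfies $|\hat g(z)|\le\min\{1,(\pi z)^{-2}\}$ and $|1-\hat g(z)|\le2\pi|z|$. Define
$$\kappa(\Delta)=\sum_{I\in\mathcal D}c_I\,\frac{\Lambda_I}H\,g(\Delta/H)\,\mathbf 1[\Lambda_I\text{ divides }\Delta].$$
Then $\kappa(0)=0$. Comparing each Riemann sum of $g$ with $\int g=1$ gives
$$\varepsilon\|\kappa\|_1\le\varepsilon(1+4D/K)(1+\Lambda/H)\le(1/4+4\cdot10^{-5})(1+\Lambda^{-2})\le0.3 .$$

Poisson summation and (3) give
$$\hat\kappa(\xi)=\sum_{r\in\mathcal R}\hat g\big(H(\xi-r)\big).$$
Set aside a point of $\mathcal R$ nearest to $\xi$. On each side of $\xi$, the $k$-th remaining point is at distance at least $(k-\frac12)\Lambda^{-2}$. The remaining terms therefore contribute at most
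$$\frac{2\Lambda^4}{\pi^2H^2}\sum_{k\ge1}\Big(k-\frac12\Big)^{-2}=\Lambda^{-2}$$
in modulus. This proves 2. If $\xi\in\mathfrak M$, the nearest point is within $D/N$ of $\xi$, so
$$|1-\hat\kappa(\xi)|\le2\pi HD/N+\Lambda^{-2}\le1/(Ds).$$
This proves 3. □

### 4.4 A Family of Degenerate Bases

Label the first $p+1$ rows by $1,\dots,d$ and by $\alpha_k,\alpha'_k,\gamma_k$ for $0\le k<\beta$. For $y\in\{0,1\}^d$ and an integer $0\le\tau<2^\beta$ with binary digits $\tau_k$, let
$$a(y,\tau)=\sum_{i=1}^dy_ie_i+\sum_{k=0}^{\beta-1}\tau_ke_{\gamma_k}.$$
This column is binary, and it has at most $s$ ones when $|y|\le s/2$.

**Lemma 5** *For each $u\in\{0,\dots,N-1\}^d$, there is a feasible basis with $p$ positive variables, whose columns are binary with at most $s$ ones, for which $a(y,\tau)$ is compatible if and only if $\tau=u^\top y$.*

**Proof.** We use a standard doubling construction. Take the columns

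- $e_{\alpha_k}+e_{\gamma_k}$ and $e_{\alpha'_k}+e_{\gamma_k}$, for $0\le k<\beta$;
- $e_{\alpha_k}+e_{\alpha'_k}+e_{\gamma_{k+1}}$, for $0\le k<\beta-1$;
- $a(e_i,u_i)$, for $1\le i\le d$.

There are $3\beta-1+d=p$ of them. A vector of $\mathbb R^{p+1}$ is orthogonal to all of them if and only if it is a multiple of the vector $\eta$ given by
$$\eta_{\alpha_k}=\eta_{\alpha'_k}=2^k,\qquad\eta_{\gamma_k}=-2^k,\qquad\eta_i=u_i.$$
They are therefore independent and span the hyperplane $\eta^\perp$ of $\mathbb R^{p+1}$.

Complete them to a basis with $e_{\alpha_0}$ and the unit vectors of the last $m-p-1$ rows. Let $b$ be the sum of the $p$ listed columns, so that these are exactly the positive ones. Finally, $\eta^\top a(y,\tau)=u^\top y-\tau$. □

### 4.5 The Lower Bound

We can now prove the main result.

**Proposition 3** *There is an absolute constant $s_0$ such that, whenever $s_0\le s\le p<m$ and $2^{-s^{1/8}}\le\varepsilon\le1/4$,*
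$$p\log_2\frac{\sqrt s}\varepsilon-74p\ \le\ S(m,p,s,\varepsilon)\ \le\ p\log_2\frac{\sqrt s}\varepsilon+3.$$

**Proof.** The upper bound is Proposition 2. For the lower bound, fix a test of length $\ell$.

*A random instance.* Draw independently the seed, a uniform $u\in\{0,\dots,N-1\}^d$, and a vector $y$ of $d$ independent Bernoulli($\theta$) variables. Run the encoder on the basis of Lemma 5.

Let $U$ be the set of weight vectors that produce the same string as $u$ under this seed. Given the seed, the string and $y$, the vector $u$ is uniform on $U$. Call $U$ *large* if $|U|\ge2^{-\ell}N^d/100$. It fails to be large with probability at most $1/100$.

Let $J_y$ be the set of non-negative integers within $N\sqrt s$ of $(N-1)|y|/2$. It has at most $3N\sqrt s$ elements. If $|y|\le s/2$, they are all at most $Ns<2^\beta$.

Define $f:\mathbb Z\to\{0,1\}$ by setting $f(\tau)=1$ exactly when $U$ is large, $|y|\le s/2$, $\tau\in J_y$, and the decoder accepts $a(y,\tau)$. This function is determined by the seed, the string and $y$.

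*What correctness implies.* By Chebyshev's inequality, $\Pr[|y|>s/2]\le4/s$. For a fixed $y$ with $|y|\le s/2$, the variance of $u^\top y$ is at most $sN^2/24$, so $\Pr[u^\top y\notin J_y]\le1/24$. Applying Definition 2 for each fixed pair $(u,y)$, we obtain
$$\mathrm E\,f(u^\top y)\ge\frac12-\frac1{100}-\frac4s-\frac1{24}\ge0.4,\tag{4}$$
$$\mathrm E\,f(u^\top y+\Delta)\le\varepsilon\qquad\text{for every integer }\Delta\ne0,\tag{5}$$
$$\mathrm E\,\|f\|_2^2\le1+3\varepsilon N\sqrt s\le4\varepsilon N\sqrt s.\tag{6}$$
For (6), note that at most one $\tau\in J_y$ gives a compatible column.

Let $\mu$ be the conditional distribution of $u^\top y$ given the seed, the string and $y$. By (4), $\mathrm E\langle f,\mu\rangle\ge0.4$. By (5) and Lemma 4,
$$\mathrm E\langle f,\kappa*\mu\rangle=\sum_\Delta\kappa(\Delta)\,\mathrm E\,f(u^\top y+\Delta)\le0.3 .$$
Hence $\mathrm E\langle f,\mu-\kappa*\mu\rangle\ge0.1$. The Cauchy–Schwarz inequality and (6) give
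$$0.01\le4\varepsilon N\sqrt s\cdot\mathrm E\big[\mathbf 1[U\text{ large}]\ \|\mu-\kappa*\mu\|_2^2\big].\tag{7}$$

*What a short string implies.* Fix a seed and a string for which $U$ is large. The vector $y$ still has its original distribution. Let $u',u''$ be independent and uniform on $U$, and put $\delta=u'-u''$. Then
$$\mathrm E_y|\hat\mu(\xi)|^2=\mathrm E_\delta\prod_{i=1}^d\big(1-\theta+\theta\chi(\delta_i\xi)\big).$$
For $|z|=1$, we have $|1-\theta+\theta z|^2=1-\theta(1-\theta)|1-z|^2$. As $\theta\le1/2$, this implies $|1-\theta+\theta z|\le1-\frac\theta4|1-z|^2$. The integral of $\mathrm E_y|\hat\mu|^2$ over the minor arcs is therefore at most $\mathrm E\,\Phi(\delta)$.

For a fixed $u''$, Lemma 3 would apply to $\delta$ if $u'$ were uniform on $\{0,\dots,N-1\}^d$. Restricting $u'$ to $U$ multiplies probabilities by at most $100\cdot2^\ell$. Since $\Phi\le1$,
$$\mathrm E\,\Phi(\delta)\le\frac D{Ns}+100\cdot2^\ell\Big(\frac{c_1}D\Big)^d.$$

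Suppose that the last term is at most $1/(Ns)$. By Parseval's identity and Lemma 4, treating the major and the minor arcs separately,
$$\mathrm E_y\|\mu-\kappa*\mu\|_2^2=\int|1-\hat\kappa|^2\,\mathrm E_y|\hat\mu|^2\ \le\ \frac{2D^2}N\cdot\frac1{(Ds)^2}+9\cdot\frac{D+1}{Ns}\ \le\ \frac{20D}{Ns}.$$
Then (7) gives $0.01\le80\varepsilon D/\sqrt s\le8\cdot10^{-4}$, which is false.

*Conclusion.* We have shown that $100\cdot2^\ell(c_1/D)^d>1/(Ns)$. Since $p-3\beta\le d\le p$,
$$\ell\ \ge\ p\log_2D-p\log_2c_1-3\beta\log_2D-\log_2(100Ns).$$
Here $\log_2D\ge\log_2(\sqrt s/\varepsilon)-18$ and $\log_2c_1<55.5$. The last two terms are $O(s^{7/8})$, so their sum is at most $p/2$. The lower bound follows. □

## 5 Two Consequences

We first return to the reliability of $t$-bit words.

**Corollary 1** *Let $s_0\le s\le p<m$ and $1\le t\le s^{1/8}$. Every test with parameters $(m,p,s,\varepsilon)$ and length at most $t(p+1)$ satisfies*
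$$\varepsilon\ge\min\{1/4,\ 2^{-75}\sqrt s\,2^{-t}\}.$$

**Proof.** We may assume that $\varepsilon\le1/4$ and $s_0>2^{150}$. Apply Proposition 3 with $\varepsilon'=\max\{\varepsilon,2^{-s^{1/8}}\}$. Since $t\le p$, it gives $\log_2(\sqrt s/\varepsilon')\le t+75$. Thus
$$\varepsilon'\ge2^{-75}\sqrt s\,2^{-t}>2^{-t}\ge2^{-s^{1/8}},$$
and so $\varepsilon'=\varepsilon$. □

Take $p=m-1$. In this range of $s$ and $t$, the best error guarantee achievable with $t$ bits per row is $\Theta(\min\{1,\sqrt s\,2^{-t}\})$, and Algorithm 3.1 attains it. In particular, no arithmetic gives a guarantee of the form $2^{-t+O(1)}$ for all densities.

The second consequence does not involve linear programming.

**Corollary 2** *Alice holds a linear subspace $L\subseteq\mathbb R^m$ and Bob holds $a\in\{0,1\}^m$. With shared randomness and error at most $1/4$, the shortest message from Alice that lets Bob decide whether $a\in L$ has $\frac m2\log_2m\pm O(m)$ bits. The lower bound already holds for hyperplanes.*

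**Proof.** For the lower bound, use Proposition 3 with $s=p=m-1$ and $\varepsilon=1/4$.

For the upper bound, Alice chooses a maximal independent set of binary vectors in $L$ and lets $b$ be their sum. She completes the set to a basis with unit vectors. She then sends the vector $W$ of Algorithm 3.1, with $s=m$, $T=2\sqrt m$ and $t=\lceil\frac12\log_2m\rceil+5$. By Proposition 1, both errors are at most $1/4$. □

Feldman and Xiao (2015) show that, for constant accuracy, confidence and privacy parameters, the sample complexity of purely differentially private learning of a class is within constant factors of this one-way cost. Privately learning real subspaces on $\{0,1\}^m$ in this sense therefore takes $\Theta(m\log m)$ samples, although the class has VC dimension $m$.

## 6 Conclusion

For binary columns and in the range (1), identifying compatible columns costs $\frac12\log_2s+\log_2(1/\varepsilon)\pm O(1)$ bits per positive basic variable. The first term is the price of accepting a span rather than a list of columns. In Algorithm 3.1 it comes from the accumulation of $s$ rounding errors, and Proposition 3 shows that no other encoding avoids it.

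The wrap-around criterion keeps the pricing cost of the positive edge, and its error bounds hold for the arithmetic actually performed. We have not tested it computationally. Its practical value will depend on the cost of the modular factorization.

The lower bound also covers tests that never miss a compatible column. For these, Proposition 1 with $T=s$ uses $\log_2(s/\varepsilon)+O(1)$ bits per row. We do not know whether the coefficient of $\log_2s$ is then $1/2$, 1, or in between.
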